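# Perfect Sampling of Monotone Chains on an Interval: Order-Preserving Regeneration and Sharp Bounds on Coupling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastically monotone Markov chains on a compact subset of the line. Every such chain is shown to have an order-preserving recursion that merges each interval in one step with the largest possible probability. Backward coupling of its top and bottom paths succeeds exactly when the chain is positive Harris and has a one-step small interval of positive invariant mass. No scheme of one-step upper and lower bounds succeeds in any other case. If $h$ is the largest mean regeneration time for such an interval, the mean coupling time is $O(h\log h)$, and for these schemes the logarithm cannot in general be removed. For kernels that are totally positive of order two, a Poisson recursion needing no minorization has a coupling time $T$ with $d(n)\le \mathsf P(T>n)\le 2d(n)-d(n)^2$, where $d(n)$ is the total variation distance between the two extreme $n$-step laws. Its mean is at most $3/2$ times that of any coupling of the extreme paths. The results are applied to storage models.

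## 1. Introduction

Backward coupling, introduced by Propp and Wilson [22], turns a Markov chain into a device for drawing exactly from its invariant measure $\pi$. On a continuous space the paths have to be made to meet. Available tools include regeneration on small sets [5, 8, 19, 20], couplers for location and scale families [4, 23] and for slice samplers [18], dominating processes built from drift conditions [3, 11], and Bernoulli factories [12].

Corcoran and Tweedie [5, Theorem 4.1] showed how to sample a stochastically monotone, positive Harris chain on $[0,K]$ that has a one-step small set $[0,c]$ of positive invariant mass. Their splitting destroys the order of the paths, so they follow an enlarged upper process in place of the chain. They estimate the coupling time when the minorizing measure is $P(c,\cdot)$, and they warn that the method may fail if the small set is an interior interval.

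We show here that splitting need not destroy the order. One monotone recursion realizes every minorization on every interval simultaneously (Theorem 3.1). It is obtained by compactness, but for any one prescribed minorization there is an explicit version. The small interval may then lie anywhere, the minorizing measure is arbitrary, and only the two extreme paths are needed. We bound the coupling time in terms of the regeneration time of a single path (Theorem 3.2). Among one-step sandwiching methods, neither the hypotheses (Theorem 3.3) nor the order of the bound (Theorem 5.1) can be improved.

For kernels that are totally positive of order two we can go further. Without knowing any small set, we obtain a backward coupling time whose tail is, at every $n$, at most twice that of the best coupling, Markovian or not (Theorem 4.2). The kernel may have jumps of any size, and no smoothness is assumed.

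The nearest predecessors of Theorem 3.1 are the layered couplers of Wilson [23], which are designed for shifts and scalings, and Lemma 7 of Kendall [11], which reconciles regeneration with one dominating process but does not order the paths beneath it. The results of [3, 11] cover much more general spaces. However, they use drift constants and, in general, multistep kernels, and they do not address running time. For monotone chains, the comparison of coupling and mixing times in [22] loses the logarithm of the length of the longest ordered sequence of states, and so is void on a continuum. Fill's algorithm [7, 15] has a running time governed by separation distance, and it requires the time-reversed kernel.

Section 2 fixes notation. Section 3 treats general monotone chains, and Section 4 totally positive ones. Section 5 discusses two storage models: that of [5], and one that supplies the lower bound.

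## 2. Recursions and backward coupling

Let $\mathsf X$ be a compact subset of $[0,K]$ containing $0$ and $K>0$. Intervals are intersected with $\mathsf X$, and an *upper set* is one of the form $(y,K]$ or $[y,K]$. Throughout, the kernel $P$ is *stochastically monotone*: $P(x,A)$ is nondecreasing in $x$ for each upper set $A$. The chain is *positive Harris* if it has an invariant probability $\pi$ and, from every state, almost surely visits each set of positive $\pi$-measure infinitely often. An interval $C=[a,b]$, with $a\le b$ in $\mathsf X$, is *small* if for some $\varepsilon>0$ and some probability measure $\varphi$,

$$P(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C. \tag{1}$$

A *recursion* for $P$ is a jointly measurable function $f(x,\xi)$ of the state and a random input $\xi$, with $f(x,\xi)\sim P(x,\cdot)$ for every $x$. It is *monotone* if $f(x,\xi)\le f(x',\xi)$ almost surely for each pair $x\le x'$. By Fubini's theorem it then also preserves the order of random states independent of $\xi$.

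Fix a monotone recursion and i.i.d. inputs $\xi_n$, $n\in\mathbb Z$. A *path* is a solution of $X_{n+1}=f(X_n,\xi_n)$. Let $L_n$ and $U_n$ be the paths with $L_0=0$ and $U_0=K$. The *backward coupling time* $T$ is the least $n$ for which the paths begun from $0$ and $K$ at time $-n$ agree at time $0$. A path begun earlier lies between extreme paths begun later, so

$$\mathsf P(T>n)=\mathsf P(L_n\ne U_n),\qquad \mathsf P(T>m+n)\le \mathsf P(T>m)\,\mathsf P(T>n). \tag{2}$$

**Two-path algorithm.** *For $n=1,2,4,\dots$, run the paths from $0$ and $K$ from time $-n$ to time $0$, reusing the inputs already drawn. When they agree at time $0$, return their common value.*

We call $T$ *successful* if it is almost surely finite. In that case $P^n(x,\cdot)$ is within $\mathsf P(T>n)$ of the law of the output in total variation, for every $x$. Hence the output has the unique invariant law $\pi$, as in [8, 22]. Each of the two paths takes fewer than $4T$ steps in all. Our bounds count steps, not the arithmetic within a step.

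Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and put

$$d(n)=\|P^n(K,\cdot)-P^n(0,\cdot)\|,\qquad D(n)=\sup_{A\text{ upper}}\,[P^n(K,A)-P^n(0,A)].$$

If copies of the chain from $0$ and $K$ are coupled in any way and agree from time $S$ onwards, then

$$\mathsf P(S>n)\ge d(n)\ge D(n). \tag{3}$$

For an upper set $A$, conditioning on the first step shows that $P^n(K,A)$ is nonincreasing and $P^n(0,A)$ is nondecreasing in $n$. For nondecreasing $g$, integration over the sets $\{g>s\}$ gives

$$P^ng(K)-P^ng(0)\le D(n)\,[g(K)-g(0)]. \tag{4}$$

Taking $g=P^m(\cdot,A)$ gives the familiar contraction (compare [6])

$$D(m+n)\le D(m)D(n). \tag{5}$$

We write $t=\min\{n:D(n)\le1/2\}$, so that $D(n)\le2^{-\lfloor n/t\rfloor}$.

## 3. Algorithms for monotone Harris chains

### 3.1. Splitting without loss of order

Call a monotone recursion *compatible* with (1) if

$$\mathsf P\big(f(a,\xi)=f(b,\xi)\in\cdot\,\big)\ge\varepsilon\varphi(\cdot). \tag{6}$$

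Here is an explicit one. Let $Q_\mu$ denote the quantile function of $\mu$. If $\varepsilon<1$, let $R(x,\cdot)=[P(x,\cdot)-\varepsilon\varphi]/(1-\varepsilon)$, which is stochastically monotone on $C$. The input consists of a coin with heads probability $\varepsilon$ and two uniform variables $W,W'$, all independent.

1. For $x\in C$, set $f(x,\xi)=Q_\varphi(W)$ on heads and $f(x,\xi)=Q_{R(x,\cdot)}(W)$ on tails.
2. For $e\in\{a,b\}$, put $y_e=f(e,\xi)$ and $W_e=P(e,[0,y_e))+W'P(e,\{y_e\})$.
3. Set $f(x,\xi)=Q_{P(x,\cdot)}(W_a)$ for $x<a$, and $f(x,\xi)=Q_{P(x,\cdot)}(W_b)$ for $x>b$.

Since $y_e\sim P(e,\cdot)$, its randomized rank $W_e$ is uniform, and $Q_{P(e,\cdot)}(W_e)=y_e$ almost surely. Thus the marginals are correct and the three monotone pieces join at $a$ and $b$. Step 1 gives (6). In contrast with [5], the moves outside $C$ depend on the coin.

### 3.2. One recursion for all intervals

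For any monotone recursion, the left side of (6) lies below $P(x,\cdot)$ for all $x\in[a,b]$. We can make it the largest such measure for all intervals at once. The proof combines the layers of Wilson [23] with the ordered maximal coupling of two laws [14].

**Theorem 3.1.** *Every stochastically monotone kernel on $\mathsf X$ has a monotone recursion that is compatible with every minorization (1) on every interval.*

**Proof.** First take finitely many states $x_1<\dots<x_k$. Let $\mu_i=P(x_i,\cdot)$ have density $p_i$ with respect to $\lambda=\sum_i\mu_i$, and put $G_i=\{(y,v):0<v<p_i(y)\}$. We construct points $(Y_i,V_i)$ that are uniform on $G_i$ for the measure $\lambda\otimes\mathrm{Leb}$, beginning with any such point for $i=1$.

If $(Y_i,V_i)\in G_{i+1}$, keep the point. On the complementary event, $Y_i$ has the subprobability law $(\mu_i-\mu_{i+1})^+$. The measure $(\mu_{i+1}-\mu_i)^+$ has the same total mass. It gives at least as much mass to every upper set, because the difference of the two measures is $\mu_{i+1}-\mu_i$. Quantile coupling therefore supplies $Y_{i+1}\ge Y_i$ with subprobability law $(\mu_{i+1}-\mu_i)^+$. Draw $V_{i+1}$ uniformly between $p_i(Y_{i+1})$ and $p_{i+1}(Y_{i+1})$.

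The kept points fill $G_i\cap G_{i+1}$ and the moved points fill $G_{i+1}\setminus G_i$, so the new point is uniform on $G_{i+1}$. A point of $G_i\cap\dots\cap G_j$ does not move between stages $i$ and $j$. Hence

$$\mathsf P(Y_i=Y_j\in A)\ge\int_A\min_{i\le r\le j}p_r\,d\lambda,\qquad
\mathsf P(Y_i\ne Y_j)\le\sum_{r=i}^{j-1}\|\mu_r-\mu_{r+1}\|. \tag{7}$$

Now choose a countable dense set $\Theta\subseteq\mathsf X$. Include in it the countably many points that are not two-sided accumulation points of $\mathsf X$, and the discontinuities of the nondecreasing function $m(x)=\int y\,P(x,dy)$. Apply the construction to finite sets increasing to $\Theta$, with the unused coordinates set to $0$. Since $\mathsf X^\Theta$ is compact and metrizable, a subsequence converges in law to some $\xi=(Y_u)_{u\in\Theta}$. This limit is almost surely nondecreasing and has marginals $P(u,\cdot)$. Define

$$f(x,\xi)=\sup\{Y_u:u\in\Theta,\ u\le x\}.$$

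Let $x\notin\Theta$, and let $u\uparrow x$ and $u'\downarrow x$ in $\Theta$. Then $\mathsf E(Y_{u'}-Y_u)=m(u')-m(u)\to0$, so both variables converge almost surely to $f(x,\xi)$. Their laws lie stochastically on either side of $P(x,\cdot)$. Therefore $f(x,\xi)\sim P(x,\cdot)$, and $f$ is a monotone recursion.

Suppose (1) holds with $a<b$, the case $a=b$ being trivial. For closed $A$ and $u\le u'$ in $\Theta\cap[a,b]$, (7) and the portmanteau theorem give

$$\mathsf P(Y_u=Y_{u'}\in A)\ge\varepsilon\varphi(A).$$

Let $u\downarrow a$ and $u'\uparrow b$, using the endpoint itself when it belongs to $\Theta$. A second application of the portmanteau theorem gives (6) on closed sets. Inner regularity extends it to Borel sets. ∎

We call this recursion *maximal*. It also yields a version of the Propp–Wilson bound for a continuum. Let $v(x)$ be the supremum of $\sum_r\|P(x_r,\cdot)-P(x_{r+1},\cdot)\|$ over finite increasing sequences in $[0,x]$, and suppose that $\Lambda=v(K)$ is finite. The same two limits, applied to the second part of (7), give $\mathsf P(f(a,\xi)\ne f(b,\xi))\le v(b)-v(a)$. By (4),

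$$\mathsf P(T>n+1)\le\Lambda D(n),\qquad\text{and so}\qquad \mathsf ET\le1+t\,(3+\log_2^+\Lambda).$$

By (3), every coupling has mean time at least $t/2$.

### 3.3. Success and convergence rates

We now make no assumption on $\Lambda$. Given a compatible recursion, adjoin a uniform variable to $\xi$ and use it to thin the event in (6). This produces an event, again called heads, on which $f(a,\xi)=f(b,\xi)$ and for which

$$\mathsf P(\text{heads},\ f(a,\xi)\in\cdot\,)=\varepsilon\varphi(\cdot).$$

Say that a path *regenerates at step $n$* if $X_n\in C$ and $\xi_n$ shows heads. Given this event and the past, $X_{n+1}\sim\varphi$. Each path is thus a copy of the usual split chain [17, Chapter 5]. Put

$$\tau=1+\min\{n\ge0:\text{the path regenerates at step }n\},\qquad h=\sup_x\mathsf E_x\tau.$$

For a given starting point, the law of $\tau$ depends only on $P$ and the minorization.

**Theorem 3.2.** *Let the stochastically monotone chain on $\mathsf X$ be positive Harris, and let (1) hold with $\pi(C)>0$. Then $h<\infty$. For every compatible recursion, $T$ is successful and*

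$$\mathsf ET\le32h\Big(4+\log_2\frac1{\pi(C)}\Big)\le32h\,(4+\log_2h). \tag{8}$$

*If $a=0$, then also $\mathsf P(T>n)\le\mathsf P_K(\tau>n)$ for all $n$, so that $\mathsf ET\le h$.*

**Proof.** Since $L_n\le U_n$,

$$\mathsf P(L_n,U_n\in C)\ge P^n(K,[0,b])-P^n(0,[0,a)). \tag{9}$$

Both sequences on the right are monotone in $n$. By the law of large numbers for positive Harris chains [17, Chapter 17], their Cesàro limits, and hence their limits, are $\pi[0,b]$ and $\pi[0,a)$. So (9) is positive for some $n$. For this $n$, sandwiching gives $\inf_x\mathsf P_x(\tau\le n+1)>0$, and therefore $h<\infty$.

We next bound $t$ by shift-coupling [1]. For an upper set $A$, the sums $\sum_{j=0}^n\mathbb 1_A(X_j)$ and $\sum_{j=0}^n\mathbb 1_A(X_{\tau+j})$ differ by at most $\tau$. The mean of the second does not depend on $X_0$. Consequently

$$(n+1)\,[P^n(K,A)-P^n(0,A)]\le\sum_{j=0}^n[P^j(K,A)-P^j(0,A)]\le2h,$$

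and $t\le4h$. Set $n_0=t\lceil\log_2(4/\pi(C))\rceil$. For upper sets $A$ we have $P^n(0,A)\le\pi(A)\le P^n(K,A)$, so (9) gives

$$\mathsf P(L_n,U_n\in C)\ge\pi(C)-2D(n)\ge\pi(C)/2,\qquad n\ge n_0. \tag{10}$$

Put $\rho=\varepsilon\pi(C)$ and $m=\lceil2h\rceil\le 3h$. Let $u$ be the expected number of regenerations in $m$ consecutive steps, given that the first step is a regeneration. A stationary path has on average $2m\rho$ regenerations in its first $2m$ steps. By Markov's inequality, it has one in its first $m$ steps with probability at least $1/2$. Hence $u\le4m\rho$.

Let $N$ count the steps $n\in[n_0,n_0+m)$ at which $L_n,U_n\in C$ and $\xi_n$ shows heads. By (10), $\mathsf EN\ge m\rho/2$. Every counted step is a regeneration of $U$. Conditioning on the first counted step therefore gives $\mathsf EN\le u\,\mathsf P(N\ge1)$, and so $\mathsf P(N\ge1)\ge1/8$.

The two paths merge at any counted step. By (2),

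$$\mathsf ET\le8(n_0+m)\le 8h\Big(15+4\log_2\frac1{\pi(C)}\Big).$$

The elementary renewal theorem gives $\pi(C)\ge\rho=1/\mathsf E_\varphi\tau\ge1/h$, which completes (8).

Finally, if $a=0$ then $U_n\in C$ forces $L_n\in C$. The paths thus merge no later than the first regeneration of $U$. ∎

The case $a=0$ is the setting of [5, Theorem 4.1]. The upper process used there lies above a split chain begun at $K$, so it cannot regenerate before that chain does. In [5] the time $\tau$ itself is attained under the additional condition $\varphi=P(c,\cdot)$. Theorem 3.2 does at least as well for every $\varphi$.

For the converse we allow recursions that are not monotone. A *sandwich scheme* consists of measurable $\mathsf X$-valued functions $f^-(l,u,\xi)$, $f^+(l,u,\xi)$ and $f(x;l,u,\xi)$ such that, whenever $l\le x\le u$,

$$f(x;l,u,\xi)\sim P(x,\cdot),\qquad f^-(l,u,\xi)\le f(x;l,u,\xi)\le f^+(l,u,\xi)\quad\text{a.s.}$$

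Its bounds $(l_n,u_n)$ start at $(0,K)$ and are updated by $(f^-,f^+)$ with i.i.d. inputs. They *meet* when $l_n=u_n$. Monotone recursions are examples. So is the method of [5], with lower bound $0$ until regeneration.

**Theorem 3.3.** *For a stochastically monotone chain on $\mathsf X$, the following are equivalent.*

*(a) The bounds of some sandwich scheme meet with positive probability.*

*(b) The chain is positive Harris and has a small interval $C$ with $\pi(C)>0$.*

*(c) The maximal recursion has a successful backward coupling time.*

**Proof.** Theorems 3.1 and 3.2 show that (b) implies (c), and (c) plainly implies (a).

Assume (a), and choose $n$ with $\mathsf P(l_n<u_n,\ l_{n+1}=u_{n+1})>0$. For every $x$ we have $P^{n+1}(x,\cdot)\ge\mathsf P(l_{n+1}=u_{n+1}\in\cdot\,)$. This is Doeblin's condition, so the chain is uniformly ergodic and positive Harris [17, Chapter 16].

Similarly, $[l,u]$ is small whenever $f^-(l,u,\xi)=f^+(l,u,\xi)$ has positive probability. Thus, with positive probability, $[l_n,u_n]$ is a small interval with distinct endpoints.

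Let $B$ be the union of all small intervals with distinct endpoints. Countably many of them cover $B$. Indeed, Lindelöf's theorem applies to the union of the corresponding open intervals of $\mathbb R$, and every remaining point of $B$ is an endpoint of a component of that union. A stationary path lies in $[l_n,u_n]$ at time $n$, so $\pi(B)>0$. One of the covering intervals therefore has positive mass. ∎

## 4. The totally positive algorithm

### 4.1. A Poisson recursion

For probability measures $\mu,\nu$, let $\kappa_{\mu\nu}$ be the restriction of $\mu\otimes\nu-\nu\otimes\mu$ to $\{(y,y'):y<y'\}$. The kernel $P$ is *totally positive of order two* (TP$_2$) if $\kappa_{\mu\nu}\ge0$ whenever $\mu=P(x,\cdot)$, $\nu=P(x',\cdot)$ and $x<x'$. For densities, this is the monotone likelihood ratio condition

$$p(x,y)\,p(x',y')\ge p(x,y')\,p(x',y)\qquad\text{for almost all }y<y'. \tag{11}$$

If $B$ is an upper set, then

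$$\kappa_{\mu\nu}(B^c\times B)=\nu(B)-\mu(B), \tag{12}$$

so TP$_2$ kernels are stochastically monotone. The class is closed under composition. It includes random walks with log-concave increment densities clipped to $[0,K]$, and the marginal chains of two-component Gibbs samplers with TP$_2$ joint densities; see [9] for the underlying facts.

We need not assume that densities exist. For rational $r$, let $I_r=\{x:0<P(x,[0,r])<1\}$. These sets cover all $x$ for which $P(x,\cdot)$ is not a point mass. If $x_1\le x\le x_2$ lie in $I_r$, then for $A\subseteq[0,r]$ and $B\subseteq(r,K]$,

$$P(x,A)\,P(x_1,(r,K])\le P(x_1,A),\qquad P(x,B)\,P(x_2,[0,r])\le P(x_2,B).$$

Hence $P(x,\cdot)\ll P(x_1,\cdot)+P(x_2,\cdot)$. Countably many pairs $x_1,x_2$ suffice for each $I_r$. So a single probability measure $\lambda$ dominates every $P(x,\cdot)$ that is not a point mass. Let $p(x,y)$ be a jointly measurable density.

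The input $\xi$ consists of the arrival times $\Gamma_i$ of a unit Poisson process, with independent marks $Z_i\sim\lambda$. The *Poisson recursion* is

$$f(x,\xi)=Z_i,\quad\text{where $i$ minimizes }\ \Gamma_i/p(x,Z_i). \tag{13}$$

If $P(x,\cdot)$ is a point mass, $f(x,\xi)$ is that point.

The pairs $(\Gamma_i/p(x,Z_i),Z_i)$ with finite first coordinate form a Poisson process of intensity $\mathrm{Leb}\otimes P(x,\cdot)$. So the minimizer is almost surely unique, and its mark has law $P(x,\cdot)$ independently of the minimum. If $p(x,\cdot)\le M$, the search can stop once $\Gamma_i/M$ exceeds the running minimum.

Rule (13) is known as a sampling method [16] and as a one-step coupling that is optimal within a factor of two [2, 13]. It has also been used to couple Metropolis–Hastings chains [21]. We shall show that for TP$_2$ kernels the factor of two does not accumulate from step to step.

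**Lemma 4.1.** *Let $P$ be TP$_2$ and $x<x'$. Put $\mu=P(x,\cdot)$, $\nu=P(x',\cdot)$, $Y=f(x,\xi)$ and $Y'=f(x',\xi)$. Then $Y\le Y'$ almost surely, and for every nondecreasing $g:\mathsf X\to\mathbb R$,*

$$\mathsf P\big(g(Y)<g(Y')\big)\le\kappa_{\mu\nu}\{(y,y'):g(y)<g(y')\}. \tag{14}$$

**Proof.** We first prove the ordering, together with the inequality

$$\mathsf P(Y\in A,\ Y'\in B)\ge\mu(A)\nu(B)-\mu(B)\nu(A) \tag{15}$$

for every partition of $\mathsf X$ into consecutive, possibly empty, intervals $A<J<B$. If either law is a point mass, the ordering follows from stochastic monotonicity and (15) follows from independence. Otherwise, write $p,p'$ for the two densities.

Suppose that $i$ wins for $p$ and $j$ wins for $p'$, with $Z_j<Z_i$. Multiplying the two strict winning inequalities gives $p(Z_i)p'(Z_j)>p(Z_j)p'(Z_i)$. By (11), almost surely no pair of marks satisfies this. Hence $Y\le Y'$.

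Let $\mu_1,\mu_2,\mu_3$ and $\nu_1,\nu_2,\nu_3$ be the masses of $A,J,B$. We may assume that $\delta=\mu_1\nu_3-\mu_3\nu_1$ is positive. For a set $E$, let $M_E$ and $M'_E$ be the minima of $\Gamma_i/p(Z_i)$ and $\Gamma_i/p'(Z_i)$ over marks in $E$. These are exponential with rates $\mu(E)$ and $\nu(E)$. The variables $M_A$, $M'_B$ and the pair $(M_J,M'_J)$ are independent, and

$$\mathsf P(M_J>s,\ M'_J>s')=e^{-\Psi(s,s')},\qquad\Psi(s,s')=\int_J\max(sp,\,s'p')\,d\lambda.$$

Because $Y\le Y'$, the events $\{Y\notin A,\ Y'\notin B\}$, $\{Y,Y'\in J\}$ and $\{M_J<M_A,\ M'_J<M'_B\}$ coincide almost surely. Two applications of inclusion–exclusion give

$$\mathsf P(Y\in A,\ Y'\in B)=\mu_1+\nu_3-\frac{\mu_1}{\mu_1+\mu_2}-\frac{\nu_3}{\nu_2+\nu_3}+\mathsf E\,e^{-\Psi(M_A,M'_B)}. \tag{16}$$

With the six masses fixed, this can only decrease when $\Psi$ increases.

Integrating (11) over $A$ and over $B$ shows that the functions

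$$\alpha(y)=\frac{\nu_3p(y)-\mu_3p'(y)}{\delta},\qquad\gamma(y)=\frac{\mu_1p'(y)-\nu_1p(y)}{\delta}$$

are nonnegative almost everywhere on $J$. They satisfy

$$(p(y),p'(y))=\alpha(y)(\mu_1,\nu_1)+\gamma(y)(\mu_3,\nu_3).$$

Writing $\bar\alpha,\bar\gamma$ for their $\lambda$-integrals over $J$, we obtain

$$\Psi(s,s')\le\bar\alpha\max(s\mu_1,s'\nu_1)+\bar\gamma\max(s\mu_3,s'\nu_3). \tag{17}$$

Consider on $\{1,2,3,4\}$ the probability vectors

$$\mu^*=(\mu_1,\ \bar\alpha\mu_1,\ \bar\gamma\mu_3,\ \mu_3),\qquad\nu^*=(\nu_1,\ \bar\alpha\nu_1,\ \bar\gamma\nu_3,\ \nu_3).$$

They satisfy (11). For the partition $\{1\},\{2,3\},\{4\}$ they have the same six masses as $\mu,\nu$, and their function $\Psi$ is the right side of (17). By (16), it suffices to show that their Poisson coupling $(Y_*,Y_*')$ has $\mathsf P(Y_*=1,\ Y_*'=4)=\delta$.

On $\{1,2\}$ both vectors are multiples of $(1,\bar\alpha)$, so a single race within this group serves both. Its winner is $1$ with probability $1/(1+\bar\alpha)$, independently of its winning time. Likewise, the independent race within $\{3,4\}$ is won by $4$ with probability $1/(1+\bar\gamma)$. The event $\{Y_*\le2<Y_*'\}$ depends only on the two winning times. By the ordering and (12), its probability is

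$$\kappa_{\mu^*\nu^*}(\{1,2\}\times\{3,4\})=(1+\bar\alpha)(1+\bar\gamma)\,\delta.$$

The product of the three probabilities is $\delta$, which proves (15).

Now let $g$ take finitely many values, with level sets $J_1<\dots<J_k$, and put $B_r=J_{r+1}\cup\dots\cup J_k$. For $y\le y'$,

$$\mathbb 1\{g(y)<g(y')\}=\sum_{r=1}^{k-1}\mathbb 1\{y\notin B_r,\ y'\in B_r\}-\sum_{r=2}^{k-1}\mathbb 1\{y<J_r<y'\}.$$

By (12), each term of the first sum has the same integral under the law of $(Y,Y')$ as under $\kappa_{\mu\nu}$. By (15), each term of the second sum has at least as large an integral under the law of $(Y,Y')$. This gives (14). For general $g$, apply it to $2^{-j}\lfloor2^jg\rfloor$ and use bounded convergence. ∎

### 4.2. Comparison with the best coupling

Define

$$s_n(x,x')=\iint\operatorname{sgn}(y'-y)\,P^n(x,dy)\,P^n(x',dy').$$

For independent particles that cannot cross without meeting, the formula of Karlin and McGregor [10] identifies $s_n(x,x')$, for $x<x'$, as the probability that they have not met. Independent copies of a TP$_2$ chain may cross freely and need never meet. Lemma 4.1 lets us recover $s_n$ as an upper bound.

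**Theorem 4.2.** *Let $P$ be a TP$_2$ kernel on $\mathsf X$, and let $T$ be the backward coupling time of the Poisson recursion. For all $n\ge0$,*

$$d(n)\le\mathsf P(T>n)\le2D(n)-D(n)^2\le2d(n)-d(n)^2. \tag{18}$$

*If $S$ is the coupling time, as in (3), of any coupling of the chains from $0$ and $K$, then*

$$\mathsf ET\le\tfrac32\sum_{n\ge0}D(n)\le\tfrac32\,\mathsf ES. \tag{19}$$

*In particular, $T$ is successful whenever the chain is positive Harris.*

**Proof.** Let $V_n(x,x')$ be the probability that the paths from $x$ and $x'$ differ at time $n$. We show by induction that

$$V_n(x,x')\le s_n(x,x'),\qquad x<x'. \tag{20}$$

For $n=0$ both sides equal one. For the inductive step, use the notation of Lemma 4.1 for the first move, and let $\Phi$ be the composition of the next $n$ random maps.

By Fubini's theorem, almost surely $\Phi(y)\le\Phi(y')$ for $(\mu+\nu)^{\otimes2}$-almost all $y\le y'$. Such a $\Phi$ agrees $(\mu+\nu)$-almost everywhere with the nondecreasing function $g(y)=\operatorname{ess\,sup}_{z\le y}\Phi(z)$, where the supremum over a null set is $0$. Indeed, $\Phi\ge g$ almost everywhere by the ordering. Also, for rational $r$, the set $\{\Phi>r\ge g\}$ has no mass at or below any of its own points, and so is null.

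The marginals of $\kappa_{\mu\nu}$ are absolutely continuous with respect to $\mu+\nu$. We may therefore apply (14) conditionally on $\Phi$, and obtain

$$V_{n+1}(x,x')\le\int V_n\,d\kappa_{\mu\nu}\le\int s_n\,d\kappa_{\mu\nu}=\iint s_n\,d(\mu\otimes\nu)=s_{n+1}(x,x').$$

The second inequality uses $\kappa_{\mu\nu}\ge0$, and the equality after it uses the antisymmetry of $s_n$. This proves (20).

Let $Q,Q'$ be the quantile functions of $P^n(0,\cdot)$ and $P^n(K,\cdot)$, and write $D=D(n)$. Then $Q'(w)\le Q(w+D)$ for $0<w<1-D$. With independent uniform variables $W,W'$,

$$s_n(0,K)=\mathsf E\operatorname{sgn}\big(Q'(W')-Q(W)\big).$$

The event $\{W>D,\ W'<1-D\}$ has probability $(1-D)^2$. Given this event, $Q(W)$ and $Q(W'+D)$ are independent with the same law, so the event contributes at most $0$ to the expectation. Hence $s_n(0,K)\le1-(1-D)^2$. Together with (2) and (3), this proves (18).

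For (19), we may assume that $\sum_nD(n)<\infty$. By (5) and the monotonicity of $D$,

$$\sum_nD(n)^2\ge\sum_nD(2n)\ge\tfrac12\sum_nD(n).$$

Summing (18) and using (3) gives (19).

Finally, let the chain be positive Harris and let $y$ be a median of $\pi$. For large $n$, both $P^n(K,[0,y])$ and $P^n(0,[y,K])$ are positive. Every upper set either contains $[y,K]$ or misses $[0,y]$, so $D(n)<1$. By (5), the sum in (19) is finite. ∎

The function $2d-d^2$ in (18) cannot be lowered at any $d\in(0,1)$, whatever recursion is used. To see this, fix $n\ge1$ and take the states $0,\dots,n+2$. Let

$$P(0,0)=d^{1/n}=1-P(0,1),\qquad P(1,1)=P(2,1)=1,\qquad P(3,2)=d=1-P(3,1),$$

and let $P(k,k-1)=1$ for $k\ge4$. The supports of the rows are ordered, so $P$ is TP$_2$, and $d(n)=d$.

The extreme paths differ at time $n$ if $L_n=0$ or $U_n=2$, and each of these events has probability $d$. The second depends only on the last input, so it is independent of $\{L_{n-1}=0\}\supseteq\{L_n=0\}$. Thus $\mathsf P(L_n\ne U_n)\ge2d-d^{\,2-1/n}$, which tends to $2d-d^2$ as $n\to\infty$.

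## 5. Storage models

Consider first the model of [5]. A store of capacity $K$ receives exponential inputs of mean $1/\eta$ at the times of a Poisson process of rate $\theta$, and overflow is lost. Between inputs it releases at rate $r(u)$, where $r$ is any continuous positive function on $(0,K]$. We observe the content just before each input.

A step has two halves. The input takes $x$ to a draw from the law of $\min(\mathrm{Exp}(\eta),K)$, conditioned to be at least $x$. The release takes $z>0$ to a draw from the distribution function $y\mapsto\exp(-\theta\int_y^Kdu/r(u))$, conditioned to be at most $z$, and it leaves $0$ fixed. Both kernels are TP$_2$. The induction proving (20) allows different kernels at different steps, so we may apply (13) to each half separately.

Rule (13) now selects the first of a shared sequence of proposals to fall in the relevant half-line, as in the slice coupler of [18]. Only record proposals matter, and these form Poisson processes. The recursion is therefore as follows.

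1. Move up to the next point of a Poisson process of rate $\eta$ on $[0,K]$, or to $K$ if there is none.
2. Move down to the next point of an independent Poisson process of intensity $\theta/r(u)$, or to $0$ if there is none.

The bounds (18) and (19) hold for every such release rule. The algorithm is successful because $d(1)\le1-e^{-\eta K}$.

In the numerical example of [5], $K=10$, $\theta=1$, $\eta=2$ and $r(u)=u$. An input does not increase the mean gap between two paths, and a release halves it, so $\mathsf E(U_n-L_n)\le10\cdot2^{-n}$. The paths merge at the next input if no Poisson point separates them. By Jensen's inequality,

$$\mathsf ET\le1+\sum_{n\ge0}\big(1-e^{-20\cdot2^{-n}}\big)<6.7.$$

For the algorithm of [5], the analytic bound given there is $97.4$ and the simulated mean is $9.2$.

Our second model shows that the logarithm in (8) is needed. Let $\mathsf X=[0,1]$, $q=1/N$, $a=(1-q)/2$ and $C=[a,1/2]$. Put $w(x)=a$ on $C$ and $w(x)=x$ elsewhere. From $x$ the content moves to

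$$g_0(x)=(1-q)\,w(x)\ \text{ with probability }1-q,\qquad g_1(x)=\frac{1+w(x)}2\ \text{ with probability }q.$$

We call the second move an input. Both maps are nondecreasing and $g_0<g_1$. The minorization (1) holds on $C$ with $\varepsilon=1$.

**Theorem 5.1.** *Let $N=256^k$ for an integer $k\ge1$. This chain satisfies the hypotheses of Theorem 3.2 with $N\le h\le40N$, and the chains from $0$ and $1$ can be coupled in mean time at most $40N$. However, the bounds of every sandwich scheme take mean time at least $\frac1{16}N\log_2N$ to meet.*

**Proof.** Fix a starting point, and consider the path whose only input is its $j$th move. Let $H(j)$ be the first time $n\ge j$ at which it lies in $C$. The content after the input is at least $1/2$, and the subsequent descent cannot skip $C$. Since $(1-q)^N<1/2$, we have $j\le H(j)\le j+N$.

The content after the input is nonincreasing in $j$, so $H(j+1)\le H(j)+1$. Hence $H$ takes every integer value $n\in[N+1,2N]$. The corresponding path of length $2N+1$ has probability $q(1-q)^{2N}\ge q/16$. It visits $C$ at time $n$ and ends at $(1-q)^{2N+1-n}a$.

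These $N$ endpoints are distinct and do not depend on the starting point. So the laws $P^{2N+1}(x,\cdot)$ have a common component of mass $1/16$, and $\mathsf P_x(\tau\le2N+1)\ge1/16$ for all $x$. It follows that the chain is positive Harris with $\pi(C)>0$. It also follows that $h$, and the mean time of a suitable coupling, are at most $16(2N+1)\le40N$. From $0$ an input is needed to reach $C$, so $h\ge N$.

Now take any sandwich scheme. Call step $n$ *wet* if $f(l_n;l_n,u_n,\xi_n)=g_1(l_n)$, and *dry* otherwise. Each step is wet with probability $q$.

On a dry step, $l_{n+1}\le g_0(l_n)$ and $u_{n+1}\ge g_0(u_n)$. An orbit of $g_0$ visits $C$ at most once, and $w$ lowers it there by at most $q/2$. Thus a run of $i$ dry steps takes a width $z=u-l$ to at least $(1-q)^iz-q/2$.

On a wet step, two of the three points $l$, $(l+u)/2$, $u$ are moved by the same map $g_0$ or $g_1$. Both images lie between the new bounds, so the new width is at least $z/4-q/2$.

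After $n$ steps, of which $j$ are wet, we therefore have

$$u_n-l_n\ge(1-q)^n\,4^{-j}-(2j+1)\,q/2.$$

By Markov's inequality, with probability at least $1/2$ there are at most $2k$ wet steps among the first $kN$. Since $(1-q)^N\ge1/4$, the width then stays at least

$$64^{-k}-\tfrac12(4k+1)\,256^{-k}>0$$

up to time $kN$. The mean meeting time is thus at least $kN/2=\frac1{16}N\log_2N$. ∎

For one-step sandwich schemes, then, the worst-case order is $h\log h$ when the small interval may lie in the interior, whereas $h$ suffices when it lies at the bottom. The same example shows that (19) does not extend to all stochastically monotone kernels, for any monotone recursion and any constant in place of $3/2$.
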